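# A strongly polynomial contraction algorithm for network flow problems with a subquadratic number of arithmetic operations on the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider feasible capacitated minimum cost flow problems with $n$ nodes, $m$ arcs, and real costs, supplies and finite bounds. The Contraction-Expansion algorithm of Gauthier, Desrosiers, and Lübbecke solves them in $O(m^3n^2)$ operations, and Orlin's algorithm in $O(m\log n\,(m+n\log n))$. We give a randomized algorithm that always returns an optimal flow. In expectation, it performs only $O(m^{3/2}\log^4 m)$ arithmetic operations and comparisons on the input numbers and on numbers derived from them. To our knowledge, no subquadratic bound on this count has been published. The remaining work involves only integers of $O(\log m)$ bits and takes $m^{7/2+o(1)}$ expected time. The total running time is thus below that of Contraction-Expansion at every density, but above that of Orlin's algorithm.

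**Keywords:** Network flow problem, contracted network, arithmetic complexity, randomized algorithm, strongly polynomial algorithm

## 1 Introduction

A strongly polynomial algorithm treats costs and capacities as numbers of arbitrary size and pays one unit for each operation on them. Tardos (1985) gave the first such algorithm for the capacitated minimum cost flow problem (CMCF). Gauthier et al. (2017) build on the minimum mean cycle-canceling algorithm of Goldberg and Tarjan (1989) and price on a contracted network. Their Theorem 1 bounds the running time of the resulting Contraction-Expansion algorithm (CE) by $O(m^3n^2)$.

The best published strongly polynomial bound known to us is still the $O(m\log n\,(m+n\log n))$ of Orlin (1993). His algorithm solves $O(m\log n)$ shortest path problems, each of which may examine every cost. Almost-linear algorithms exist (Chen et al. 2022, van den Brand et al. 2023), and a near-linear one was recently announced (arXiv:2612.21496). Their operation counts, however, grow with the magnitude of the data. For real data, there is recent progress on two special cases: shortest paths (Hair et al. 2026) and maximum flow in structured networks (Dadush et al. 2025).

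This paper asks how many operations must actually touch the data. The same question has been studied for all-pairs shortest paths (Fredman 1976), for spanning tree verification (Komlós 1985), and for linear decision trees (Kane et al. 2019). We count additions and multiplications as well as comparisons. For feasible instances of CMCF with finite bounds, we show that $O(m^{3/2}\log^4 m)$ such operations suffice in expectation. This improves on Orlin's bound by a factor $\sqrt m$, up to logarithms.

The gain has a price. Our algorithm also performs $m^{7/2+o(1)}$ expected operations on small integers, so **it improves the total time of CE but not the best known total time**. Unlike CE, it is randomized and does not maintain a feasible flow.

Several ingredients are known. Deleting arcs of large reduced cost is due to Tardos (1985), and contracting arcs of large flow to Fujishige (1986) and Orlin (1993). Ahuja et al. (1992) scale costs and flows together, and Vavasis and Ye (1996) separate variables into layers by magnitude. Dadush et al. (2020, 2025) obtain exact solutions from low-precision solvers. Our contribution is an order of refinement, together with two data structures, under which most of the leading digits needed by a subproblem are already known from earlier ones.

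The paper is organized as follows. Section 2 states the problem and defines the contracted network. Section 3 shows what can be learned from this network and how to round its data. Section 4 solves instances in which few arcs have arbitrary costs. Section 5 reduces the general case to these and gives the complexity analysis. Section 6 concludes.

## 2 Network problem

Let $G=(N,A)$ be a connected directed network with $n$ nodes, $m$ arcs and no multiarcs, so that $n-1\le m\le n^2$. CMCF reads

$$
\min \sum_{(u,v)\in A}c_{uv}x_{uv}\quad\text{s.t.}\quad \operatorname{div}x=b,\qquad \ell_{uv}\le x_{uv}\le \bar u_{uv}\quad\forall (u,v)\in A, \tag{1}
$$

where $(\operatorname{div}x)_v$ is the outflow of node $v$ minus its inflow. We assume that all bounds are finite and that (1) is feasible.

We call *data* the input numbers and all numbers computed from them. An *arithmetic operation* adds, subtracts or compares two data, or multiplies a datum by a known constant. Our constants are polynomially bounded integers and powers of two with exponents of magnitude $O(\sqrt m\log m)$.

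Every other operation is a *word operation*. It acts on integers of $O(\log m)$ bits and depends on the data only through the outcomes of comparisons. Rounding is not a primitive. When $|a/a'|$ is polynomially bounded, we find $\lfloor a/a'\rfloor$ by binary search with $O(\log m)$ arithmetic operations.

### 2.1 Uncapacitated network

We apply the standard transformation (Ahuja et al. 1993). First shift the lower bounds to zero. Then replace each arc $e=(u,v)$ by a node of supply $-\bar u_e$, with an incoming arc of cost $c_e$ from $u$ and one of cost zero from $v$, and add $\bar u_e$ to $b_v$. This takes $O(m)$ arithmetic operations and gives an equivalent problem

$$
\min\{c^\intercal x\mid \operatorname{div}x=b,\ x\ge 0\} \tag{2}
$$

on a network $H=(V,E)$ without directed cycles. We later delete arcs from $E$, always preserving feasibility. Hence (2) has an optimal solution for every cost vector.

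Let $M$ be the least power of two with $M\ge\max\{16,2m+1\}$, so that $|V|,|E|\le M$. Let $K$ be the least power of two with $K\ge\sqrt M$, and put

$$
\Gamma:=M^5,\qquad L:=M^3,\qquad R:=32K .
$$

### 2.2 Optimality conditions

For a potential $\pi$, write $c^\pi_{uv}:=c_{uv}-\pi_u+\pi_v$. Cycles may have backward arcs, which count negatively. The cost of a cycle equals its reduced cost. A feasible flow $x$ and a potential $\pi$ are both optimal if and only if $c^\pi\ge0$ and $c^\pi_ex_e=0$ for every arc $e$.

We also use conformal decomposition. Any arc vector $d$ is a non-negative combination of paths and cycles whose forward arcs have $d_e>0$ and whose backward arcs have $d_e<0$. The paths have total weight $\frac12\|\operatorname{div}d\|_1$.

**Definition 1** *A cost vector is* simple *if at most $K$* special *arcs have arbitrary costs $a_1,\dots,a_K$, and every other,* ordinary, *arc $e$ has cost $a_0z_e$. Here $a_0>0$ is a datum and $z_e$ is a known integer with $|z_e|\le\Gamma$. We put $z_e:=0$ on special arcs.*

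Until Section 5, $c$ is simple, $\pi^*$ is an arbitrary optimal potential, and $s^*:=c^{\pi^*}$. The algorithm does not know $\pi^*$.

### 2.3 Contracted network

We maintain upper bounds on reduced costs and on flows.

The bounds on reduced costs come from a list of *levels* $\theta_1>\dots>\theta_J>0$, in which consecutive levels have ratio at least $\Gamma$. By convention, $\theta_j:=\infty$ for $j\le0$ and $\theta_j:=0$ for $j>J$. Each arc has a *column* $j_e\in\{0,\dots,J+1\}$ such that

$$
s^*_e\le\theta_{j_e}. \tag{3}
$$

Initially $J=0$ and all columns are zero. When a level is inserted, columns are renumbered so that each arc keeps its bound. Bounds never increase. Let $Z_j:=\{e\mid\theta_{j_e}\le\theta_j\}$. The arcs of $Z_{J+1}$ have $s^*_e=0$ and are called *fixed*.

The bounds on flows are reset at the start of each *stage*. At that time, let

$$
D:=M\max_C|b(C)|,
$$

where $C$ ranges over the connected components formed by the fixed arcs, isolated nodes included. Put $D_i:=D\Gamma^{-i}$ for every integer $i$.

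**Proposition 1** *At the start of a stage, there is a vector $x^*$ such that $\operatorname{div}x^*=b$, $x^*_es^*_e=0$ for all arcs, and $0\le x^*_e\le D$ for all non-fixed arcs.*

**Proof.** Take an optimal flow and contract the fixed arcs. Remove flow from directed cycles of the support until none remains, restoring conservation in $H$ through the fixed arcs, on which either sign is allowed. Complementarity is preserved. Each non-fixed arc now carries at most the total supply of the components, which is at most $D$. □

We keep this $x^*$ for the analysis of the stage. Arcs that are fixed at its start receive the *row* $i_e:=-\infty$, and the others receive $i_e:=0$. Rows never decrease during the stage, and every arc with a finite row satisfies

$$
0\le x^*_e\le D_{i_e}. \tag{4}
$$

Let $\mathcal Q_i$ be the partition of $V$ into the components of $\{e\mid i_e<i-2\}$. It is coarser for larger $i$, and it becomes finer as the stage proceeds.

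**Definition 2** *Select a non-fixed arc $e$ with least $i_e+j_e$, and put $i:=i_e+1$ and $j:=j_e+1$. The arcs of $Z_{j+1}$ are* hidden. *Among the others, those with row greater than $i$ are* dropped *and the rest are* visible. *The* contracted network *has the components of the hidden arcs as nodes and the visible arcs as arcs.*

**Proposition 2** *The selected arc is visible, and all visible and hidden arcs belong to $Z_{j-2}$. Every node of the contracted network is a union of parts of $\mathcal Q_i$. Every such union $S$ satisfies $|b(S)|\le MD_{i-2}$.*

**Proof.** The selected arc is visible by definition. Every non-fixed arc $f$ satisfies $i_f+j_f\ge i+j-2$. If $f$ is visible, then $i_f\le i$ and hence $j_f\ge j-2$. If $i_f<i-2$, then $f$ is fixed or $j_f\ge j+1$, so $f$ is hidden. Finally, every arc crossing the boundary of $S$ has row at least $i-2$, and (4) bounds its flow. □

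## 3 Contracted network properties

Proposition 2 says that the contracted network spans only a few rows and columns. We use this to replace its data by small integers. Put $\Delta:=D_{i+1}$ and $\varepsilon:=\theta_j/\Gamma$. We need the following polynomially bounded integers.

- **(R1)** Integers $\tilde c_f$, $f\in Z_{j-2}$, such that $|\tilde c_f-c^p_f/\varepsilon|\le1$ for some potential $p$. If $\theta_j=0$, we require instead that $\tilde c=c^p=0$ on $Z_{j-2}$.
- **(R2)** Integers $\hat b_C$, one for each node of the contracted network, such that $\sum_C|\hat b_C-b(C)/\Delta|\le M$.

Section 3.1 uses these integers. Sections 3.2 and 3.3 provide them.

### 3.1 Rounded problem

Choose a spanning forest of the hidden arcs, and an integer potential $\rho$ for which $\tilde c^{\,\rho}$ vanishes on this forest. Put $\hat c_f:=\tilde c^{\,\rho}_f+5M$ on the visible arcs. On the contracted network, solve

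$$
\min\sum_f\bigl(\hat c_fy_f-L\min\{y_f,L\}\bigr)\quad\text{s.t.}\quad y\ge0,\qquad|(\operatorname{div}y)_C-\hat b_C|\le3M\quad\forall C. \tag{5}
$$

This is a minimum cost flow problem. Each arc has one copy of capacity $L$ and cost $\hat c_f-L$, and one uncapacitated copy of cost $\hat c_f$. An extra node absorbs the deviations from $\hat b$. The algorithm of van den Brand et al. (2023) solves such a problem, with $O(M)$ arcs and polynomially bounded integers, in $M^{1+o(1)}$ deterministic time. It uses no arithmetic operation on the data.

**Proposition 3** *Problem (5) has an optimal solution. For any optimal $y$ and any visible arc $f$, if $y_f\ge L$ then $s^*_f\le\theta_j$, and if $y_f<L$ then $x^*_f\le D_i$.*

**Proof.** If $\theta_j=0$, let $\varepsilon$ be any positive number. On the visible arcs, put $\xi:=x^*/\Delta$ and $\zeta:=s^*/\varepsilon$. Both are non-negative and $\xi_f\zeta_f=0$. Dropped arcs carry at most $\Delta$ each, so (R2) gives $\|\operatorname{div}\xi-\hat b\|_1\le3M$. Hence $\xi$ is feasible in (5), and every feasible $y$ satisfies

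$$
\|\operatorname{div}y-\operatorname{div}\xi\|_1\le4M^2. \tag{6}
$$

Let $\psi^0:=(\pi^*-p)/\varepsilon$. By (R1), $\tilde c^{\,\psi^0}$ is within $1$ of $s^*/\varepsilon$ on $Z_{j-2}$. Hidden arcs have $s^*\le\varepsilon$, so $\psi^0-\rho$ changes by at most $2$ along each arc of the chosen forest. Replace $\psi^0-\rho$ on each component by its value at one node of that component. This changes each entry by at most $2M$. The resulting potential $\psi$ on the contracted network satisfies

$$
\zeta_f\le\hat c^{\,\psi}_f\le\zeta_f+10M\quad\text{for all visible }f. \tag{7}
$$

In particular, (5) is bounded. Let $y$ be optimal, and let $t:=\hat c^{\,\pi}$ for an optimal potential $\pi$ of (5). Complementary slackness gives

$$
t\ge0,\qquad y_g>0\Rightarrow t_g\le L,\qquad y_g<L\Rightarrow t_g\ge L,\qquad t_g>0\Rightarrow y_g\le L .
$$

Suppose that $y_f\ge L$. We may assume $\zeta_f>0$, so that $\xi_f=0$. By (6), the paths in a conformal decomposition of $y-\xi$ have total weight less than $L$. Some cycle of the decomposition therefore contains $f$ as a forward arc. Its forward arcs have $y>0$, so its $\hat c$-cost, computed with $t$, is at most $ML$. Its backward arcs have $\xi>0$ and hence $\zeta=0$, so by (7) the same cost is at least $\zeta_f-10M^2$. Thus $\zeta_f\le\Gamma$, that is, $s^*_f\le\Gamma\varepsilon$. This is the claim when $\theta_j>0$. When $\theta_j=0$, problem (5) does not depend on $\varepsilon$, and letting $\varepsilon\to0$ gives $s^*_f=0$.

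Suppose that $y_f<L$. We may assume $\xi_f>0$, so that $\hat c^{\,\psi}_f\le10M$. With $h:=\pi-\psi$, we have $t_{uv}-\hat c^{\,\psi}_{uv}=h_v-h_u$. Along $f$, the value of $h$ rises by at least $L-10M>10M(M-1)$. Two consecutive values of $h$ in this range therefore differ by more than $10M$. Let $U$ be the set of nodes below this gap.

Arcs leaving $U$, among them $f$, have $t>0$ and hence $y\le L$. Arcs entering $U$ have $\hat c^{\,\psi}>10M$, hence $\zeta>0$ and $\xi=0$. By (6),

$$
\xi_f\le(\operatorname{div}\xi)(U)\le ML+4M^2\le\Gamma .
$$

This means $x^*_f\le\Gamma\Delta=D_i$. □

### 3.2 Rounded costs

We keep a *table* for each pair of values $(\theta_{j-2},\theta_j)$ that is requested. Its arc set $Z:=Z_{j-2}$ consists of the arcs whose bound is at most the first value, so it only grows, even across stages.

Arcs are entered one at a time. The table holds a spanning forest $B$ of the ordinary arcs of $Z$, and a spanning forest $F$ of the union of $B$ and the special arcs of $Z$. Both forests are extended greedily and never lose an arc. The table also records the following numbers, called *generators*.

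- If a special arc or a new arc of $B$ closes a cycle in $F$, the cost of that cycle is a generator.
- If an ordinary arc closes a cycle $W$ in $B$ with $z(W)\ne0$, then $a_0$ is a generator.

There are at most $K+1$ generators, because a forest plus $K$ arcs has cycle rank at most $K$. The table *fails* if some generator has magnitude $\beta>\Gamma^5\theta_j$.

**Proposition 4** *A table uses $O(K\log M)$ arithmetic operations over its lifetime. As long as it has not failed, it provides (R1) with no further arithmetic operation.*

**Proof.** Call the endpoints of special arcs *terminals*. Store one datum at each terminal, so that the difference between two terminals of the same tree of $F$ is the signed sum of the special costs on the path between them. When two trees containing terminals are linked, shift the data of the tree with fewer terminals. Each datum is shifted $O(\log K)$ times.

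The cost of a fundamental cycle $W$ then takes $O(1)$ operations. It combines $a_0z(W)$, the difference between the first and last terminals on the tree path, and the cost of the closing arc if that arc is special. Each generator is tested once. If it passes and $\theta_j>0$, it is rounded to a multiple of $\varepsilon/\Gamma^2$, which takes $O(\log M)$ operations.

Let $p$ be a potential with $c^p=0$ on $F$. On a special arc or an arc of $B$, the value of $c^p$ is zero or a generator. Any other arc $f\in Z$ closes a cycle $W$ in $B$, and $c^p(W)=a_0z(W)$. This equation expresses $c^p_f$ as a known integer combination of generators, with coefficients of total magnitude at most $M\Gamma+M\le\Gamma^2/2$.

Substituting the rounded generators determines $c^p_f/\varepsilon$ to within $1/2$, and we take the nearest integer as $\tilde c_f$. If $\theta_j=0$, all generators vanish and $c^p=0$ on $Z$. □

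When a table fails with magnitude $\beta$, we insert a level. It is $\beta\Gamma^{-2}$ if $\theta_{j-1}\le\beta\Gamma^{-3}$, and $\beta\Gamma^{-4}$ otherwise. The counting argument in the next proof is a variant of a lemma of Goemans (see Radzik 1992).

**Proposition 5** *Insertions preserve the ratio of at least $\Gamma$ between consecutive levels, and $J<16K$ at all times.*

**Proof.** Every generator is at most, in magnitude, the cost of some cycle in $Z_{j-2}$. By (3), $\beta\le M\theta_{j-2}$. Both candidate values thus lie in $[\Gamma\theta_j,\ \theta_{j-2}/\Gamma]$. The chosen one differs from $\theta_{j-1}$ by a factor of at least $\Gamma$.

Each $\beta$ equals $q^\intercal a$, where $a:=(a_0,\dots,a_K)$ and $q$ is an integer vector with $\|q\|_\infty\le M\Gamma$. Suppose that $r:=4(K+1)$ levels were inserted with the same exponent, and let $q_1,\dots,q_r$ be their vectors. The positive numbers $q_l^\intercal a$ differ pairwise by factors of at least $\Gamma$.

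The sums $\sum_l\lambda_lq_l$ with $\lambda_l\in\{0,\dots,\Gamma/2-1\}$ therefore have distinct inner products with $a$. They form $(\Gamma/2)^r\ge M^{19(K+1)}$ distinct integer vectors. Yet each of their $K+1$ coordinates takes at most $rM\Gamma^2+1\le M^{13}$ values, a contradiction. Hence $J<8(K+1)\le16K$. □

Each insertion creates at most three new pairs $(\theta_{j-2},\theta_j)$. There are thus $O(K)$ tables, and together they use $O(K^2\log M)$ arithmetic operations.

### 3.3 Rounded supplies

A stage uses only the rows $i=1,\dots,R$. Maintaining the supplies of all $R$ partitions separately would be too expensive. We instead arrange the rows in a binary tree, in which each interval passes on only the numbers that matter at its own precision.

Consider the dyadic intervals $I=[i_1,i_2]$ of $[1,R]$. An interval of length $2^h$ has *height* $h$. It uses the partition $\mathcal Q_{i_1}$ and the tolerance

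$$
\eta_I:=D_{i_2+h+2}.
$$

The parts of a child are unions of parts of its parent, and its tolerance is at least $\Gamma$ times larger. Each interval owns *tokens*. A token is a datum whose value never changes and which is located in one of the interval's parts. Let $t_I(S)$ be the sum of the tokens of $I$ located in $S$.

The partition $\mathcal Q_1$ of the root does not change during the stage. The root has one token $b(C)$ for each part $C$ with $|b(C)|\ge\eta_{[1,R]}$. Let $k$ be the number of these *root tokens*.

Any other interval $I$ starts from the partition $\{V\}$ with no tokens. It reaches its current partition by successive splits into two sets, and it is always updated after its parent. For each of its parts $S$, it stores the sum $\phi(S)$ of the parent's tokens in $S$. A split of $S$ is handled as follows.

1. Compute $\phi$ directly on the side with fewer parent tokens, and by subtraction on the other side. Name the sides so that $|\phi(S_1)|\le|\phi(S_2)|$.
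2. Move all tokens of $I$ located in $S$ to $S_2$.
3. If $|\phi(S_1)|\ge\eta_I$, create a token $\phi(S_1)$ in $S_1$ and a token $-\phi(S_1)$ in $S_2$. Such a split is *productive*.

If one side has no parent token, we take it as $S_1$ and need no arithmetic operation. Tolerances are computed only when first needed.

The stored values of $\phi$ remain correct while the parent is updated. Indeed, the parent only moves tokens, or adds pairs of sum zero, within one of its former parts, and that part lies within a part of the child.

**Proposition 6** *The tokens provide (R2) throughout the stage, at a total cost of $O(k\log^2M)$ arithmetic operations.*

**Proof.** *Accuracy.* We show by induction from the root that

$$
\sum_S|b(S)-t_I(S)|\le3M\eta_I , \tag{8}
$$

where $S$ ranges over the parts of $I$. This is clear for the root. For any other interval, the induction hypothesis gives

$$
\sum_S|b(S)-\phi(S)|\le3M\eta_I/\Gamma. \tag{9}
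$$

Since $b(V)=0$, the sum $\sum_S|\phi(S)-t_I(S)|$ is initially at most $3M\eta_I/\Gamma$. A productive split leaves this sum unchanged, and any other split increases it by at most $2\eta_I$. There are fewer than $M$ splits, so (8) follows.

*Number of tokens.* Let $I$ be an interval other than the root. Call a part of its partition at the end of the stage *heavy* if its supply has magnitude at least $\eta_I/(2M)$. By (9), both sides of a productive split have supply of magnitude at least $\eta_I/2$, so each contains a heavy part. The number of productive splits is therefore at most the number of heavy parts.

For a heavy part $S$, let $Y$ be the set of root tokens in $S$ and let $\sigma(Y)$ be their sum. We have

$$
|b(S)-\sigma(Y)|\le M\eta_{[1,R]}\le\eta_I/(4M).
$$

Also $|b(S)|\le MD_{i_1-2}$ by (4). It follows that $Y\ne\emptyset$ and

$$
D_{i_2+h+3}\le|\sigma(Y)|\le D_{i_1-3}. \tag{10}
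$$

The final partitions are nested, so the sets $Y$ obtained from all intervals form a laminar family with fewer than $2k$ members. Distinct heavy parts of one interval give distinct sets. A given set satisfies (10) for at most $2+(h+5)/2^h\le7$ intervals of height $h$. The intervals of each height thus create at most $28k$ tokens in total.

*Cost of the splits.* Let $n_S$ be the number of parent tokens in a part $S$ of $I$, and consider $\sum_Sn_S\log_2n_S$. A new parent token increases this sum by $O(\log M)$. A split decreases it by at least $\min\{n_{S_1},n_{S_2}\}$, which bounds the number of arithmetic operations of that split up to a constant factor. Each token therefore costs $O(\log M)$ operations in each of the two children of its interval. Summing over the $O(\log M)$ heights gives $O(k\log^2M)$.

*Rounding.* The leaf $[i,i]$ has tolerance $\Delta/\Gamma$ and at most $2M$ tokens. By (4) and (9), each token has magnitude $M^{O(1)}\Delta$. Round it once, at its creation, to a multiple of $\Delta/(4M)$, using $O(\log M)$ operations.

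By Proposition 2, each node $C$ of the contracted network is a union of parts of this leaf. Let $\hat b_C$ be the integer nearest to the sum of its rounded tokens divided by $\Delta$. By (8), the total error is at most $3M/\Gamma+1/2+M/2\le M$. □

## 4 Sweep procedure

Figure 1 assembles the preceding pieces. Proposition 3 shows that each of its steps preserves (3) and (4).

```
Initialization: J := 0 and j_e := 0 for every arc;
while some component C of the fixed arcs has b(C) ≠ 0 do      (a stage)
    Set D, reset the rows and create the tokens;
    while some non-fixed arc e has i_e + j_e < R do
        Select an arc, and set i and j, as in Definition 2;
        Bring the table of (θ_{j−2}, θ_j) up to date;
        if the table fails then
            Insert a level;
        else                                                  (a step)
            Solve (5) on the contracted network;
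            for each visible arc f do
                if y_f ≥ L then j_f := j else i_f := i;
            Update the tokens;
Return the fixed arcs.
```

*Figure 1: Sweep procedure for simple costs*

### 4.1 Number of stages

**Proposition 7** *The sweep returns a set of arcs that have zero reduced cost for every optimal potential, and each component of this set has zero supply. It uses $O(M\log^2M)$ arithmetic operations and $M^{3+o(1)}$ word operations.*

**Proof.** The run does not depend on the choice of $\pi^*$, so (3) holds for every optimal potential.

After a step, no non-fixed arc has both $i_f<i$ and $j_f<j$. The pair $(i_e,\theta_{j_e})$ of the selected arc therefore never recurs in that stage. By Proposition 5, a stage has $O(K^2)$ steps.

When a stage ends, every non-fixed arc has row at least $R-J\ge R/2+1$. By (4), the next value of $D$ is at most

$$
M^2D_{R/2+1}\le D\,\Gamma^{-R/2}.
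$$

A root token has magnitude between $D\Gamma^{-2R}$ and $D/M$. A given component thus provides a root token in at most four stages. Components of fixed arcs only merge, so fewer than $2M$ distinct ones occur. Hence there are at most $8M$ root tokens over all stages. Each stage has at least one, so there are at most $8M$ stages.

Keep the values $|b(C)|$ in a heap. Merging components, computing $D$ and listing the root tokens then take $O(M\log M)$ arithmetic operations in total. The tokens take $O(M\log^2M)$ by Proposition 6. The tables take $O(K^2\log M)=O(M\log M)$.

There are $O(MK^2)=O(M^2)$ steps. Each solves one problem (5) and refines only the partitions $\mathcal Q_{i+1}$ and $\mathcal Q_{i+2}$, which takes $M^{1+o(1)}$ word operations. Initializing a stage takes $O(RM\log M)$ word operations, and entering all arcs in one table takes $O(M^2)$. Neither affects the bound. □

### 4.2 Optimal potentials

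**Proposition 8** *After the sweep, an optimal potential can be found with $O(M\log M)$ arithmetic operations and $O(M^3)$ word operations.*

**Proof.** Add the reverse of every fixed arc, with the opposite cost. The potential $\pi^*$ shows that no negative directed cycle arises. Add a source joined to all nodes at cost zero, and let $-\pi$ be the vector of distances from it. Then $c^\pi\ge0$, with equality on the fixed arcs. The difference $\pi-\pi^*$ is constant on each component of the fixed arcs, and these components have zero supply. Hence $b^\intercal\pi=b^\intercal\pi^*$ and $\pi$ is optimal.

To compute the distances, first find the integer $z$-distances $d(u,v)$ from the source and from each terminal $u$, using ordinary arcs only. This takes only word operations, and finite values have magnitude at most $M\Gamma$.

Give the source and every terminal the label $\lambda:=0$. In each of $K+1$ passes, replace the label of every terminal $v$ by $\min_u\{\lambda_u+a_0d(u,v)\}$ and then relax the special arcs. A shortest path uses at most $K$ special arcs, so the terminal labels end up exact. One more minimization gives the distances of all nodes.

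The minimizers of a pass can be identified with $O(K\log M)$ arithmetic operations. Sort the labels, and cut the list wherever consecutive labels differ by more than $2M\Gamma a_0$. In each group, subtract the least label, compute the quotient and remainder of each difference by $a_0$, and sort the remainders.

Any two numbers of the form $\lambda_u+a_0d(u,v)$ can now be compared by word operations. The comparison is decided first by group, then by quotient plus $d(u,v)$, and then by remainder. The total is $O(K^2\log M+M)$ arithmetic operations. □

## 5 Contraction-Deletion algorithm

We now allow arbitrary costs. Each round approximates them by a simple cost vector, runs a sweep, and deletes arcs. Deleting many arcs per round requires a suitable spanning forest.

### 5.1 Choice of the forest

The following is the construction of Räcke (2008), as adapted to spanning trees by Andersen and Feige (2009). We include the short proof. It relies on a result of Abraham and Neiman (2019): in an unweighted graph with $O(M)$ edges, one can find in near-linear time a spanning forest in which the distances between the ends of the edges sum to $O(M\log^2M)$.

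**Proposition 9** *With $M^{3+o(1)}$ word operations and no arithmetic operation, one can draw a spanning forest of $(V,E)$ such that every arc lies on at most $\alpha=O(\log^2M)$ fundamental cycles in expectation.*

**Proof.** Start with weights $w_e:=1$ and repeat the following $M\log_2M$ times. Subdivide each arc into $1+\lceil Mw_e/w(E)\rceil$ edges, at most $3M$ in total, and apply the cited result. The arcs whose edges are all retained form a spanning forest of $(V,E)$. Let $\mu_e\le M$ be the number of its fundamental cycles through $e$.

The subdivided lengths of these cycles sum to $O(M\log^2M)$. Hence $\sum_ew_e\mu_e\le\alpha_0\,w(E)$ for some $\alpha_0=O(\log^2M)$. Multiply each $w_e$ by $1+\mu_e/M$, which is at least $2^{\mu_e/M}$.

At the end, $w(E)\le M\exp(\alpha_0\log_2M)$. The average of $\mu_e$ over the iterations is therefore at most $1+2\alpha_0$, for every $e$. Return one of the forests uniformly at random. The weights have $O(M\log^2M)$ bits, which gives the time bound. □

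### 5.2 Deletion scheme

A round draws such a forest and computes the reduced costs $\bar c$ that vanish on it. Let $\tau$ be the $(K+1)$-th largest value of $|\bar c_e|$, or zero if $|E|\le K$. The $K$ arcs of largest $|\bar c_e|$ are declared special and keep the cost $c'_e:=\bar c_e$.

If $\tau>0$, put $a_0:=\tau/\Gamma$ and $z_e:=\lfloor\bar c_e/a_0\rfloor$ on the other arcs. If $\tau=0$, put $a_0:=1$ and $z:=0$. In both cases the resulting vector $c'$ is simple and

$$
\|c'-\bar c\|_\infty\le\tau/\Gamma. \tag{11}
$$

Figure 2 gives the complete algorithm.

```
Initialization: E := all arcs of H;
repeat                                                        (a round)
    Draw a forest by Proposition 9, and build τ and c′;
    Run the sweep for c′;
    Find optimal reduced costs s′ for c′ by Proposition 8;
    Delete from E every arc with s′_e > Mτ/Γ;
until τ = 0;
repeat
    Draw each z_e uniformly from {1, …, 2M}, and run the sweep for costs z;
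    Solve div x = b on a spanning forest of the fixed arcs;
until x ≥ 0;
Return x.
```

*Figure 2: Contraction-Deletion algorithm*

**Proposition 10** *A round deletes no arc that carries flow in an optimal solution. With probability at least $1/2$, it either has $\tau=0$ or deletes at least $K/(2\alpha)$ arcs.*

**Proof.** The first claim is the argument of Tardos (1985). Let $x'$ be optimal for $c'$, and let $x$ be a feasible flow that is positive on a deleted arc $e$. Since $x'_e=0$, a conformal decomposition of $x-x'$ has a cycle $W$ with $e$ as a forward arc. Its backward arcs have $x'>0$ and hence $s'=0$. Thus $c'(W)\ge s'_e>M\tau/\Gamma$, and (11) gives $c(W)>0$. Removing flow along $W$ improves $x$, so $x$ is not optimal.

For the second claim, we may assume $|E|>K$. Let $\kappa:=\lfloor K/(2\alpha)\rfloor$, and let $\omega$ be the minimum, over all potentials $\pi$, of the $(\kappa+1)$-th largest value of $|c^\pi_e|$. Take a minimizing potential and let $E_0$ be its $\kappa$ arcs of largest $|c^\pi_e|$. Neither $\omega$ nor $E_0$ depends on the forest. Every cycle avoiding $E_0$ has cost of magnitude at most $M\omega$.

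The expected number of fundamental cycles meeting $E_0$ is at most $\alpha\kappa\le K/2$. With probability at least $1/2$, at most $K$ of them do. Assume this event and $\tau>0$. At least $K+1$ fundamental cycles have cost of magnitude at least $\tau$, and one of them avoids $E_0$. Hence $\tau\le M\omega$.

Now add the potential that defines $\bar c$ to the one that defines $s'$. By (11), every surviving arc has a reduced $c$-cost of magnitude at most $(M+1)\tau/\Gamma<\omega$ under this potential. By the definition of $\omega$, more than $\kappa$ arcs were deleted. □

### 5.3 Complexity analysis

**Theorem 1** *Consider a feasible instance of CMCF with real costs, real supplies and finite real bounds, on a connected network with $m$ arcs and no multiarcs. The Contraction-Deletion algorithm returns an optimal flow. In expectation, it performs $O(m^{3/2}\log^4m)$ arithmetic operations on the data and $m^{7/2+o(1)}$ word operations. On rational input, all its numbers have polynomial size.*

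**Proof.** By Proposition 10, deletions preserve the set of optimal flows. In the last round, $c'=\bar c$ and every surviving arc has $s'_e=0$. Every feasible flow on the surviving arcs is therefore optimal, so the output is correct.

The second loop uses the isolation argument of Gamarnik et al. (2012). Fix all random costs except $z_e$. If some optimal flow has $x_e=0$ for one value of $z_e$, then all optimal flows have $x_e=0$ for every larger value. At most one value of $z_e$ therefore admits both an optimal flow with $x_e=0$ and one with $x_e>0$.

By the union bound, with probability at least $1/2$ all optimal flows for $z$ have the same support. Distinct vertices of the feasible polytope have distinct supports, so the optimum is then unique and its support is a forest.

In that event, choose a strictly complementary optimal potential. By Proposition 7, the fixed arcs lie within this forest and their components have zero supply. The conservation equations have at most one solution on a forest, so the computed $x$ is the optimum for $z$ and is non-negative. The second loop thus runs at most twice in expectation.

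By Proposition 10, the expected number of rounds is $O(\alpha M/K)=O(\sqrt M\log^2M)$. Building $c'$ and testing the arcs take $O(M\log M)$ arithmetic operations. With Propositions 7, 8 and 9, a round or an iteration of the second loop takes $O(M\log^2M)$ arithmetic operations and $M^{3+o(1)}$ word operations. Since $M=O(m)$, both bounds follow.

Finally, every round starts again from the input numbers. Generators and distances are sums along cycles and paths. Tokens are sums of at most $2M$ parent tokens, nested to depth $O(\log M)$. Levels and tolerances are such numbers multiplied by powers of two. Every datum is therefore an affine form in the input whose coefficients are dyadic rationals of $O(K\log M)$ bits. □

Since $m\le n^2$, we have $m^{7/2}\le m^3n$. The total expected number of operations is therefore asymptotically smaller than the $O(m^3n^2)$ bound of CE at every density.

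## 6 Conclusion

A minimum cost flow with real data can be found with an expected $O(m^{3/2}\log^4m)$ arithmetic operations on those data. The saving comes from the order in which the bounds are refined. Selecting an arc of least row plus column keeps each contracted network within a few scales of flow and cost. It also makes the partitions and arc sets evolve monotonically, so that digits computed once can be reused.

Two questions remain. The first is the true arithmetic complexity, which now lies between the trivial $\Omega(m)$ and the bound of Theorem 1. Our exponent comes from balancing the $M$ supplies read in each sweep against the $K^2$ entries of the cost tables. The second is whether the work on small integers can be reduced to match. We have not achieved this, and Theorem 1 does not improve the total running time of Orlin's algorithm.
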